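\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\uexp}{\textsc{UExpSelect}}
\newcommand{\aexp}{\textsc{AExpSelect}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\hmu}{\hat\mu}

\title{Hiring Teams by Counting Tests:\\ A Short Proof of the Budget Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recruiter who needs a good worker for each of several tasks must pay for noisy tests of the applicants. How many tests suffice? Singla, Horvitz, Kohli, and Krause (2015) state that their adaptive algorithm finds an $\epsilon$-optimal team with probability at least $1-\delta$ using $O(H\ln(H/\delta))$ tests in expectation, where $H$ is a sum of inverse squared gaps. We give a short, self-contained proof for the unmodified algorithm, with arbitrary side-observation graphs. It uses one application of Hoeffding's inequality, one chain of inequalities between confidence bounds, and a count of the tests. A single random variable, the number of times at which a confidence bound fails, controls both the error probability and the budget. The same count also gives a sharper bound that reflects the side-observations.
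\end{abstract}

\section{Introduction}

Hiring a team from a pool of unknown applicants is a problem of deciding whom to test next and when to stop. Singla et al.\ (2015) model it as best action selection, with one action for each worker--task pair. Testing one pair may also reveal the performance of related pairs. They propose a uniform algorithm, \uexp, and an adaptive one, \aexp.

\textbf{The budget of adaptive hiring.} Their main result, Theorem~2 of their paper, says that \aexp\ is probably approximately correct (PAC) and bounds its expected number of tests. They justify it by appeal to the analysis of \textsc{Lucb}-1 (Kalyanakrishnan et al.\ 2012). That analysis contains the difficulty, and it has to be adapted: \textsc{Lucb}-1 treats one task, samples two actions per round, and has no side-observations.

\textbf{Counting instead of bounding tails.} Call a time \emph{bad} if one of the relevant confidence bounds fails, and let $B$ be the number of bad times. We show that $\E B\le\delta$. Everything after that is deterministic. The team is $\epsilon$-optimal whenever $B=0$, and every run uses at most $2B+O(H\ln(H/\delta))$ tests.

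\textbf{The contributions} of this paper are:
\begin{itemize}
\item a complete proof of the guarantee for \aexp, with explicit constants and with Hoeffding's inequality as the only cited tool (Theorem~\ref{thm:aexp});
\item a refinement that replaces $H$ by a sum over a dominating set of the side-observation graph (Theorem~\ref{thm:side}).
\end{itemize}
We also include the standard argument for \uexp\ (Theorem~\ref{thm:uexp}), so that both theorems of Singla et al.\ are covered.

\section{Related Work}

\textbf{Proofs through a separating threshold.} Kalyanakrishnan et al.\ (2012) place a threshold between the best and second-best means and classify the arms by the position of their confidence intervals relative to it. A case analysis shows that, unless an interval lies on the wrong side, one of the two sampled arms is ``needy''. They then bound the probability that a well-sampled arm is needy, derive a tail bound for the stopping time, and sum the tail. Separating thresholds also underlie the analyses of Kaufmann and Kalyanakrishnan (2013), Garivier, Kaufmann, and Koolen (2016), and Huang et al.\ (2017). The original template is still in use (Shah et al.\ 2026). Our proof has no threshold, classification of arms, or tail bound.

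\textbf{Proofs through gap indices.} The closest earlier arguments bound the gap of the sampled arm by a multiple of its confidence radius. Gabillon, Ghavamzadeh, and Lazaric (2012) do so for UGapE, which samples the less certain of two candidates and extends to several bandits. Xu, Honda, and Sugiyama (2018) and R\'eda, Kaufmann, and Delahaye-Duriez (2021, Lemma~4) give versions in which the leader is the empirical best arm, and the latter covers \textsc{Lucb} with one sample per round. These inequalities are proved by cases, according to which candidates are optimal, and they are used to bound the budget with high probability. Kaufmann and Koolen (2017) give a related bound for game trees and remark that a time-dependent radius also permits a bound in expectation.

Inequality~\eqref{eq:key} below is of this known type. Our simplification is to derive it in one chain from one-sided confidence bounds alone. One-sided bounds were already known to suffice for correctness (see R\'eda et al.\ 2021, Theorem~1). Here the same events serve for the budget.

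\textbf{Counting failures and side-observations.} Paying separately for each round in which a confidence bound fails is the idea behind the regret analysis of UCB1 (Auer, Cesa-Bianchi, and Fischer 2002). We apply it up to the stopping time. Grouping actions that are observed together, as in Theorem~\ref{thm:side}, follows the regret analyses of Caron et al.\ (2012) and Buccapatnam, Eryilmaz, and Shroff (2014). Russo, Song, and Pacchiano (2025) study best action selection with feedback graphs in a more general model.

\section{Problem Statement}

\textbf{Workers, tasks, and actions.} There are $N$ workers, $M$ tasks, and $K=MN$ actions $a=(i,j)$, each pairing a worker $i$ with a task $j$. An observation of $a$ is a draw from a fixed distribution on $[0,1]$ with unknown mean $\mu_a$. Draws are independent across actions and times.

\textbf{Side-observations.} The actions are the vertices of $G=G_w\,\Box\,G_o$, the Cartesian product of a known graph on the workers and a known graph on the tasks. A \emph{test} of an action has unit cost and returns one observation of that action and one of each of its neighbors.

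\textbf{The goal.} A team $S$ of at most $M$ workers is \emph{$\epsilon$-optimal} if
\[
\max_{i\in S}\mu_{(i,j)}\ \ge\ \max_{i}\mu_{(i,j)}-\epsilon\qquad\text{for every task } j .
\]
An algorithm is \emph{$(\epsilon,\delta)$-PAC} if it stops and returns such a team with probability at least $1-\delta$. Its number of tests is denoted by $T$. We take $0<\delta<1$, $0<\epsilon\le1$, and $N\ge2$. If $\epsilon>1$ or $N=1$, every nonempty team is $\epsilon$-optimal.

\textbf{Gaps and hardness.} For each task $j$ fix a best worker $i^*=i^*(j)$, which need not be unique. Define
\[
\Delta_{(i,j)}=\mu_{(i^*,j)}-\mu_{(i,j)}\quad(i\ne i^*),
\qquad
\Delta_{(i^*,j)}=\min_{i\ne i^*}\Delta_{(i,j)},
\]
and
\[
h_a=\frac1{\max\{\Delta_a,\epsilon/2\}^2},\qquad H=\sum_a h_a .
\]
Note that $h_a\ge1$, so $H\ge K\ge2$.

\section{Algorithms for Hiring}

We restate the two algorithms of Singla et al.\ (2015).

\subsection{Dominating actions and execution variables}

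Both algorithms compute a dominating set $D$ of $G$ greedily: they repeatedly add a vertex whose closed neighborhood contains the most vertices not yet covered. For each action $a$ they fix some $d(a)\in D$ equal or adjacent to $a$. When they want an observation of $a$, they test $d(a)$.

At time $t$, meaning after $t$ tests, let $n_a^t$ be the number of tests of $a$. Let $y_a^t$ be the number of observations of $a$ and $\hmu_a^t$ their average, taken to be $0$ if $y_a^t=0$. The analysis of the tests uses only two properties of the feedback: a test of $d(a)$ increases $y_a$ by one, and $y_a^t\le t$.

\subsection{Algorithm \uexp}

Let $m=\lceil 2\epsilon^{-2}\ln(K/\delta)\rceil$. While some action has fewer than $m$ observations, choose an action $a$ with the fewest, breaking ties in a fixed order, and test $d(a)$. Then hire, for each task, a worker with the largest empirical mean.

\subsection{Algorithm \aexp}

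The confidence radii and bounds are
\[
\ell(t)=\ln\frac{5Kt^4}{4\delta},\qquad
\beta_a^t=\sqrt{\frac{\ell(t)}{2y_a^t}},\qquad
U_a^t=\hmu_a^t+\beta_a^t,\qquad
L_a^t=\hmu_a^t-\beta_a^t,
\]
with $\beta_a^t=\infty$ when $y_a^t=0$. When the task and time are clear, we index these quantities by the worker alone and write $*$ for $i^*$.

For a given task, the \emph{leader} $b$ maximizes $\hmu_i$, and the \emph{challenger} $c$ maximizes $U_i$ over $i\ne b$. All tasks start open. At each time $t=0,1,2,\dots$ the algorithm does the following, breaking ties arbitrarily.
\begin{enumerate}
\item It closes every open task with $U_c-L_b\le\epsilon$ and hires the leader of that task. If no task remains open, it stops, and $T=t$.
\item It selects the open task $q$ with the largest $U_c-L_b$, and for that task the worker $p\in\{b,c\}$ with the larger radius. The pair $a^t=(p,q)$ is the \emph{greedy action}.
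\item It tests $d(a^t)$ and updates the estimates.
\end{enumerate}

\section{Performance Analysis}

Each test is chosen before its outcomes are drawn. A run therefore has the same law if we draw an i.i.d.\ sequence for every action in advance and reveal its next entry whenever that action is observed. Let $\bar X_{a,y}$ be the average of the first $y$ entries for $a$. Hoeffding's inequality (1963) states that, for fixed $y\ge1$ and $x>0$,
\begin{equation}\label{eq:hoeffding}
\Prob(\bar X_{a,y}\ge\mu_a+x)\le e^{-2yx^2},
\qquad
\Prob(\bar X_{a,y}\le\mu_a-x)\le e^{-2yx^2}.
\end{equation}

\subsection{Guarantee for \uexp}

Let $\gamma$ be the minimum size of a dominating set of $G$, and let $\mathrm{DEG}$ be the maximum degree of $G$.

\begin{theorem}[Singla et al.\ 2015, Theorem 1]\label{thm:uexp}
\uexp\ is $(\epsilon,\delta)$-PAC and uses at most $|D|\,\lceil 2\epsilon^{-2}\ln(K/\delta)\rceil$ tests, where $|D|\le(1+\ln(1+\mathrm{DEG}))\,\gamma$.
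\end{theorem}

\begin{proof}
When $v\in D$ is tested on behalf of $a$, we have $n_v^t\le y_a^t<m$. So each $v\in D$ is tested at most $m$ times.

The schedule of tests is deterministic, so each final estimate averages a fixed number $y\ge m$ of observations. By \eqref{eq:hoeffding}, except with probability at most $Ke^{-m\epsilon^2/2}\le\delta$, every task has $\hmu_*>\mu_*-\epsilon/2$ and $\hmu_i<\mu_i+\epsilon/2$ for all $i\ne *$. A hired worker $b\ne *$ then satisfies $\mu_b+\epsilon/2>\hmu_b\ge\hmu_*>\mu_*-\epsilon/2$.

The bound on $|D|$ is the classical one for greedy covering (Chv\'atal 1979). Spread the unit cost of each greedy choice evenly over the vertices it newly covers. In any closed neighborhood, the $k$th last vertex to be covered pays at most $1/k$, since a choice covering at least $k$ new vertices was available. Each closed neighborhood thus pays at most $1+\ln(1+\mathrm{DEG})$, and $\gamma$ of them cover $G$.
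\end{proof}

\subsection{Guarantee for \aexp}

The next theorem is the main result. Its proof does not use Theorem~\ref{thm:uexp}.

\begin{theorem}[Singla et al.\ 2015, Theorem 2, with explicit constants]\label{thm:aexp}
For all side-observation graphs, \aexp\ is $(\epsilon,\delta)$-PAC, and
\[
\E T\ \le\ 80H\ln\frac{32H}{\delta}\ =\ O\Big(H\ln\frac H\delta\Big).
\]
\end{theorem}

\begin{proof}
\textbf{Bad times are rare.} Call a time $t\le T$ \emph{good} if, for every task,
\[
\mu_*\le U_*\qquad\text{and}\qquad L_i\le\mu_i\quad\text{for all } i\ne * .
\]
Let $B$ be the number of the other, \emph{bad}, times. There is one condition per action, and an unobserved action satisfies its condition, so time $0$ is good. For $t\ge1$, apply \eqref{eq:hoeffding} to each of the $K$ actions and each possible count $y\in\{1,\dots,t\}$. This gives
\[
\E B\ \le\ \sum_{t\ge1}Kt\,e^{-\ell(t)}\ =\ \frac{4\delta}5\sum_{t\ge1}\frac1{t^3}\ \le\ \delta ,
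\]
because $\sum_{t\ge1}t^{-3}\le1+\frac18+\int_2^\infty x^{-3}\,dx=\frac54$.

\textbf{The team is near-optimal.} If a task closes at a good time with leader $b\ne *$, then
\[
\mu_*-\mu_b\ \le\ U_*-L_b\ \le\ U_c-L_b\ \le\ \epsilon .
\]
So the probability of returning a team that is not $\epsilon$-optimal is at most $\Prob(B\ge1)\le\delta$.

\textbf{The greedy action has few observations.} Let $t<T$ be good, and suppose that $a^t=(p,q)$ has been observed at least once. Work within task $q$, and put $\beta=\beta_p=\max\{\beta_b,\beta_c\}<\infty$. Since the task is open,
\[
\epsilon\ <\ U_c-L_b\ \le\ 2\beta-(\hmu_b-\hmu_c).
\]
Let $r=p$, unless $p=*$, in which case let $r$ be the other member of $\{b,c\}$. Then $r\ne *$ and $\Delta_p\le\Delta_r$. As $\hmu_c\le\hmu_b$, we have $U_*\le\max\{U_b,U_c\}\le\hmu_b+\beta$ and $L_r\ge\hmu_c-\beta$. Hence
\begin{equation}\label{eq:key}
\Delta_p\ \le\ \mu_*-\mu_r\ \le\ U_*-L_r\ \le\ (\hmu_b-\hmu_c)+2\beta\ <\ 4\beta-\epsilon .
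\end{equation}
In particular $\max\{\Delta_p,\epsilon/2\}<4\beta$, which by the definition of $\beta$ gives
\begin{equation}\label{eq:few}
y_a^t\ \le\ 8h_a\,\ell(t)\qquad\text{for } a=a^t .
\end{equation}

\textbf{Counting the tests.} Fix an integer $s$ with $1\le s\le T$, and consider the times $0,\dots,s-1$. At most $B$ of them are bad. Each time $a$ is greedy, $y_a$ increases. So at the good times when $a$ is greedy, the counts $y_a^t$ are distinct integers, and by \eqref{eq:few} they lie in $[0,8h_a\ell(s)]$. There are at most $1+8h_a\ell(s)\le h_a(1+8\ell(s))$ such times. Summing over $a$,
\begin{equation}\label{eq:count}
s\ \le\ B+H\big(1+8\ell(s)\big).
\end{equation}
From $\ln x\le x-1$ at $x=s/(64H)$ we get $\ell(s)\le\ell(64H)+s/(16H)-4$. Substituting in \eqref{eq:count} and moving $s/2$ to the left gives
\begin{equation}\label{eq:path}
s\ \le\ 2B+16H\,\ell(64H)-62H .
\end{equation}
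This holds for every integer $s$ with $1\le s\le T$, so the right side bounds $T$ itself. Taking expectations, and using $\E B\le\delta<1\le H$, we obtain
\[
\E T\ \le\ 16H\,\ell(64H).
\]
In particular the algorithm stops almost surely, which completes the PAC claim. Finally, $K\le H$ gives $\ell(64H)\le5\ln(32H/\delta)$, and $H\ge2$ gives $\ln(32H/\delta)\le6\ln(H/\delta)$.
\end{proof}

\subsection{The gain from side-observations}

Singla et al.\ point out that their bound for \aexp\ does not reflect the graph. To make it do so, charge each test to the action tested rather than to the greedy action. Define
\[
H_D=\sum_{v\in D}\ \max_{a:\,d(a)=v}h_a ,
\]
where an empty maximum is $0$. Then $1\le H_D\le\min\{H,\,4|D|/\epsilon^2\}$.

\begin{theorem}\label{thm:side}
\aexp\ satisfies $\E T\le16H_D\,\ell(64H_D)=O\big(H_D\ln(KH_D/\delta)\big)$.
\end{theorem}

\begin{proof}
Let $1\le s\le T$, and consider the good times $t<s$ at which a given $v\in D$ is tested. Every earlier test of $v$ gave an observation of $a^t$, so by \eqref{eq:few},
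\[
n_v^t\ \le\ y_{a^t}^t\ \le\ 8\ell(s)\max_{a:\,d(a)=v}h_a .
\]
The integers $n_v^t$ at these times are distinct. Summing over $v$ gives \eqref{eq:count} with $H_D$ in place of $H$. The passage from \eqref{eq:count} through \eqref{eq:path} to $\E T\le16H\ell(64H)$ used only $H\ge1$, so it applies to $H_D$.
\end{proof}

For example, suppose that the worker graph is complete and the task graph has no edges. Then $D$ contains one action per task, and $H_D=\sum_j\max_i h_{(i,j)}$. This equals $H/N$ when the gaps within each task are equal.

\section{Conclusions and Future Work}

Both parts of the guarantee for \aexp\ follow from the single estimate $\E B\le\delta$. The proof never uses the rule for choosing among open tasks, so Theorems~\ref{thm:aexp} and~\ref{thm:side} hold for any such rule based on past observations.

The quantity $H_D$ depends on a dominating set that is fixed before any gap is known, and we do not claim that it is optimal. A natural next question is whether a similar count applies when the dominating set is recomputed as tasks close, in the spirit of the dynamic dominating sets suggested by Singla et al.

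\section{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Auer, P.; Cesa-Bianchi, N.; and Fischer, P. 2002. Finite-time analysis of the multiarmed bandit problem. \emph{Machine Learning} 47:235--256.

Buccapatnam, S.; Eryilmaz, A.; and Shroff, N.~B. 2014. Stochastic bandits with side observations on networks. In \emph{SIGMETRICS}.

Caron, S.; Kveton, B.; Lelarge, M.; and Bhagat, S. 2012. Leveraging side observations in stochastic bandits. In \emph{UAI}. arXiv:1210.4839.

Chv\'atal, V. 1979. A greedy heuristic for the set-covering problem. \emph{Mathematics of Operations Research} 4:233--235.

Gabillon, V.; Ghavamzadeh, M.; and Lazaric, A. 2012. Best arm identification: A unified approach to fixed budget and fixed confidence. In \emph{NIPS}, 3212--3220.

Garivier, A.; Kaufmann, E.; and Koolen, W.~M. 2016. Maximin action identification: A new bandit framework for games. In \emph{COLT}. arXiv:1602.04676.

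Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58:13--30.

Huang, R.; Ajallooeian, M.~M.; Szepesv\'ari, C.; and M\"uller, M. 2017. Structured best arm identification with fixed confidence. In \emph{ALT}. arXiv:1706.05198.

Kalyanakrishnan, S.; Tewari, A.; Auer, P.; and Stone, P. 2012. PAC subset selection in stochastic multi-armed bandits. In \emph{ICML}, 655--662.

Kaufmann, E., and Kalyanakrishnan, S. 2013. Information complexity in bandit subset selection. In \emph{COLT}.

Kaufmann, E., and Koolen, W.~M. 2017. Monte-Carlo tree search by best arm identification. In \emph{NIPS}. arXiv:1706.02986.

R\'eda, C.; Kaufmann, E.; and Delahaye-Duriez, A. 2021. Top-$m$ identification for linear bandits. In \emph{AISTATS}. arXiv:2103.10070.

Russo, A.; Song, Y.; and Pacchiano, A. 2025. Pure exploration with feedback graphs. arXiv:2503.07824.

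Shah, A.; Anandanarayanan, R.; Moharir, S.; and Kalyanakrishnan, S. 2026. On-line learning in tree MDPs by treating policies as bandit arms. arXiv:2605.04979.

Singla, A.; Horvitz, E.; Kohli, P.; and Krause, A. 2015. Learning to hire teams. arXiv:1508.02823.

Xu, L.; Honda, J.; and Sugiyama, M. 2018. A fully adaptive algorithm for pure exploration in linear bandits. In \emph{AISTATS}.

\endgroup
\end{document}
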